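# Hyperbolic averages of best responses for monotone quasi-equilibria

Claude

*Autonomous unpublished manuscript*

Descent methods based on gap functions solve quasi-equilibrium problems (QEPs) under ∇-monotonicity conditions on the bifunction and on the constraints. This paper replaces both conditions with memory. Each iterate is the average of all the past solutions of the inner problem of the gap function, weighted by the reciprocal of their age. Suppose the bifunction is merely monotone, or comes from a monotone game, and the feasible region is compact, convex and invariant under the constraining map up to a fixed damping. Then the mean gap of the first $N$ iterates tends to zero, at the dimension-free rate $O(1/\ln N)$ if the bifunction is Lipschitz. For continuous constraining maps on a compact convex set, a dissipativity condition can replace the convexity and invariance of the feasible region. The rate is exact. Over invariant convex regions of radius $R$, $G$-Lipschitz monotone bifunctions and all dimensions, the best unregularized gap that a deterministic algorithm can guarantee with $N$ evaluations of the constraining map is $(\pi/2+o(1))\,GR/\ln N$.

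## 1. Introduction

When the options available to an agent depend on the current state of a system, equilibria are described by the *quasi-equilibrium problem*

$$\text{find } x^*\in C(x^*)\quad\text{s.t.}\quad f(x^*,y)\ge 0\quad\forall\, y\in C(x^*). \tag{QEP}$$

Here $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanishes on the diagonal and is convex in $y$, while $C$ is a set-valued map with convex values. Its feasible region is $X=\{x: x\in C(x)\}$. Quasi-variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$, and generalized Nash games to the Nikaido-Isoda bifunction. Given a regularizing term $h\ge0$, possibly zero, the gap function is

$$\varphi(x)=-\min\{\,f(x,y)+h(x,y)\ :\ y\in C(x)\,\}. \tag{1}$$

A minimizer $y(x)$ in (1) will be called a best response to $x$.

Moving from $x$ towards $y(x)$ is the basic step of the descent methods for variational inequalities and equilibrium problems [9, 18], and of the relaxation method for games [27, 13]. Bigi and Passacantando [4] extended this approach to (QEP). Their convergence theorem requires that $X$ is convex, that $C(x)\subseteq X$ for $x\in X$, that smooth constraints describe $C$ and satisfy the Slater condition, and two further conditions:

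- $f$ is strictly *∇-monotone*, that is $\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle>0$ for $x\neq y$;
- each constraint satisfies the weak form of the same inequality wherever it is active.

These two conditions make $\varphi$ decrease along $y(x)-x$. The first does not follow from monotonicity, and the second does not cover general shared inequality constraints. The paper [4] closes by asking for methods that do not rely on stationary points of $\varphi$ being solutions, that do not need $y(x)\in X$, and that work with linearized constraints.

Other approaches use different information or different assumptions. If $X$ is convex, invariant and explicitly available, one can solve an ordinary equilibrium problem over $X$ [11, 6]. There are also contraction [21], extragradient [26] and KKT methods [7] for special classes, while general monotone quasi-variational inequalities are PPAD-hard [2]. For monotone games, Latafat, Tatarenko and Bemporad [16] recently repaired the relaxation method. Their corrections need either partial gradients, or a second best response whose proximal center differs from the current point together with a further condition. Plain best-response dynamics and fictitious play are known to converge under additional structure, such as zero-sum or linear dependence on the deviation (see, for instance, [14, 12, 29]).

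The goal of this paper is to determine what best responses alone achieve under plain monotonicity. The method is

$$x^{k+1}=\frac1{H_k}\left(y(x^k)+\frac{y(x^{k-1})}{2}+\dots+\frac{y(x^1)}{k}\right),\qquad H_k=1+\frac12+\dots+\frac1k,$$

that is, fictitious play with hyperbolic discounting of the past. Suppose $X$ is compact, convex and contained in a ball of radius $R$, and $C(x)\subseteq X$ for $x\in X$. If $f$ is monotone and $G$-Lipschitz in its first variable, then

$$\frac1N\sum_{k=1}^N\varphi(x^k)\le\frac{8\,GR}{\ln N}.$$

Neither ∇-monotonicity condition is needed, nor differentiability, nor any regularity of $C$. With a fixed damping, the method applies to all smooth monotone games with a compact convex shared constraint set. Slightly discounted weights lower the constant $8$ to $\pi/2+o(1)$. For $h=0$ and unrestricted dimension, no deterministic algorithm does better, even if it knows $f$ and sees the whole set $C(x)$ at each query. Thus, in this generality, accuracy $\varepsilon$ costs $\exp((\pi/2+o(1))GR/\varepsilon)$ evaluations of $C$.

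Several ingredients have precedents. Lemma 1 is the observation behind the multipliers of Willems and Brockett [28]. Lemma 2 is a matrix form of the duality between Stieltjes and complete Bernstein functions [25]. Averaging over many time scales gives dimension-free bounds for swap regret [5, 23] and for randomized calibration [22, 8]. Deterministic calibration is linked to equilibria in [15], through a fixed point computed at each step. Power-law memory has been studied as a model of learning in [17]. Transitive tournaments appear as the obstruction to solving games with oracles in [10, 1], and the factorization used in Section 4 goes back to Mathias [19].

Section 2 proves a geometric property of the hyperbolic averages of an arbitrary sequence. Section 3 derives the convergence of the algorithm, first for feasible iterates and games, then for infeasible iterates and linearized constraints. Section 4 proves the matching lower bound, and Section 5 discusses the limits of the results.

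## 2. Hyperbolic averages

Throughout the paper $K\subset\mathbb R^n$ is a nonempty compact convex set contained in a ball of radius $R$. The bifunction $f$ is continuous, $f(x,x)=0$ and $f(x,\cdot)$ is convex for every $x$. It is *monotone* on $K$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$. It is *$G$-Lipschitz* on $K$ if $|f(x,y)-f(x',y)|\le G\|x-x'\|$ for all $x,x',y\in K$.

A weaker property than monotonicity suffices. We say that $f$ *has a monotone minorant* if $f\ge f_0$ on $K\times K$ for some monotone $f_0$ that vanishes on the diagonal and is convex in its second variable.

PROPOSITION 1. *Each of the following conditions guarantees that $f$ has a monotone minorant:*

*a) $f$ is monotone on $K$;*

*b) $f$ is continuously differentiable and $F(x)=\nabla_yf(x,x)$ is a monotone operator on $K$;*

*c) $f$ is continuously differentiable and $\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle\ge0$ for all $x,y\in K$.*

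PROOF. Take $f_0=f$ in case a) and $f_0(x,y)=\langle F(x),y-x\rangle$ in case b). In case c), let $x,x+d\in K$ and $s\in(0,1)$. The function $t\mapsto f(x+td,x+(t+s)d)$ has a nonnegative derivative on $[0,1-s]$, so

$$f(x+(1-s)d,\,x+d)\ge f(x,\,x+sd).$$

Dividing by $s$ and letting $s\downarrow0$ gives $\langle F(x+d),d\rangle\ge\langle F(x),d\rangle$. Hence b) holds. □

### 2.1. Balanced sequences

Let $y^1,\dots,y^N\in K$. We say that $z^1,\dots,z^N\in K$ *balance* these points if there exist weights $w_{kj}=w_{jk}\ge0$ such that

$$y^k-z^k=\sum_{j\ne k}w_{kj}\,(z^k-z^j),\qquad k=1,\dots,N. \tag{2}$$

In a balanced sequence, moving from $z^k$ to $y^k$ gives no gain on average, whatever the monotone bifunction.

LEMMA 1. *If $z^1,\dots,z^N$ balance $y^1,\dots,y^N$ and $f$ has a monotone minorant, then $\sum_k f(z^k,y^k)\ge0$.*

PROOF. By (2), $z^k$ is a convex combination of $y^k$ and the points $z^j$, with coefficients proportional to $1$ and $w_{kj}$. The convexity of $f_0(z^k,\cdot)$ and $f_0(z^k,z^k)=0$ give

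$$0\le f_0(z^k,y^k)+\sum_{j\neq k}w_{kj}f_0(z^k,z^j).$$

Sum over $k$. The double sum is nonpositive, because $w$ is symmetric and $f_0$ is monotone. Finally, use $f\ge f_0$. □

The next lemma provides a supply of balanced sequences. Let $P$ be the cyclic shift matrix of order $N$, so that $(Py)^k=y^{k-1}$ with indices modulo $N$, and set $L=2I-P-P^T$. Matrices of order $N$ act on sequences of vectors by $(Sy)^k=\sum_jS_{kj}y^j$.

LEMMA 2. *Let $\nu$ be a probability measure with compact support in $[0,+\infty)$ and let $S=\int(I+cL)^{-1}d\nu(c)$. Then $z=Sy$ balances $y$ for any $y^1,\dots,y^N\in K$.*

PROOF. The expansion

$$(I+cL)^{-1}=\sum_{j\ge0}\frac{c^j\,(P+P^T)^j}{(1+2c)^{j+1}}$$

shows that this positive definite matrix has nonnegative entries and unit row sums. The same holds for $S$, so $z^k\in K$. Moreover, $S^{-1}$ is symmetric with unit row sums. Hence $y=S^{-1}z$ is exactly (2) with $w_{kj}=-(S^{-1})_{kj}$. It remains to prove that the off-diagonal entries of $S^{-1}$ are nonpositive.

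By approximation and the continuity of matrix inversion, we may suppose that $\nu$ has $p$ distinct atoms $c_i>0$ with masses $\nu_i>0$. Then $S=s(L)$, where

$$s(\lambda)=\sum_{i=1}^p\frac{\nu_i}{1+c_i\lambda}.$$

This function has $p$ negative poles and $s'<0$ at every other real point. Therefore, it has one simple zero $-\tau_i<0$ between each pair of consecutive poles. There are no other zeros, since its numerator has degree $p-1$. Partial fractions give

$$\frac1{s(\lambda)}=\beta_0+\beta_1\lambda-\sum_{i=1}^{p-1}\frac{\gamma_i}{\lambda+\tau_i},\qquad \beta_1=\Big(\sum_i\frac{\nu_i}{c_i}\Big)^{-1}>0,\qquad \gamma_i=-\frac1{s'(-\tau_i)}>0.$$

Thus $S^{-1}=\beta_0I+\beta_1L-\sum_i\gamma_i(L+\tau_iI)^{-1}$. The off-diagonal entries of $L$ are nonpositive, and each $(L+\tau_iI)^{-1}$ has nonnegative entries. □

### 2.2. Averaging the past

The point $(Sy)^k$ depends on the future of the sequence, so an algorithm cannot compute it. The main step is to approximate it using only the past.

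Given $x^1\in K$ and a sequence $\{y^k\}\subset K$, the *hyperbolic averages* are

$$x^{k}=\frac1{H_{k-1}}\sum_{j=1}^{k-1}\frac{y^{k-j}}{j},\qquad k\ge2. \tag{3}$$

Given $m>1$, set $\rho=1-1/m$ and $q_j=\rho^j/(j\ln m)$, so that $\sum_{j\ge1}q_j=1$. The *discounted averages with memory $m$* are

$$x^k=\sum_{j=1}^{k-1}q_j\,y^{k-j}+\Big(\sum_{j\ge k}q_j\Big)x^1. \tag{4}$$

For $N\geq 2$, put

$$\delta_N=\frac{8}{\ln N}\ \ \text{ for (3)},\qquad\qquad \delta_N=\frac{\pi/2+2m/N}{\ln m}\ \ \text{ for (4)}. \tag{5}$$

THEOREM 1. *Let $N\ge2$, let $x^1,y^1,\dots,y^N\in K$ be arbitrary, and define $x^k$ by (3) or by (4). Then there exist $z^1,\dots,z^N\in K$ that balance $y^1,\dots,y^N$ and satisfy*

$$\frac1N\sum_{k=1}^N\|x^k-z^k\|\le R\,\delta_N .$$

PROOF. In case (3) set $m=N$, and define $\rho$ and $q_j$ accordingly. Consider the matrices

$$Q=\sum_{j\ge1}q_jP^j=\frac1{\ln m}\int_0^\rho P(I-rP)^{-1}dr,$$

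$$S=\frac1{\ln m}\int_0^\rho(1-r)\big[(1-r)^2I+rL\big]^{-1}dr .$$

The measure $dr/((1-r)\ln m)$ is a probability on $[0,\rho]$. Hence $S$ has the form of Lemma 2 with $c=r/(1-r)^2$, and $z=Sy$ balances $y$. We compare $z$ with $Qy$, and then $Qy$ with $x$.

Both $Q$ and $S$ are diagonal in an orthonormal eigenbasis of $P$. If $\zeta=e^{i\omega}$ is an eigenvalue of $P$, the corresponding eigenvalue of $L$ is $|1-\zeta|^2$. Furthermore,

$$(1-r)^2+r|1-\zeta|^2=|1-r\zeta|^2,\qquad \frac{\zeta}{1-r\zeta}=\frac{\zeta-r}{|1-r\zeta|^2}.$$

The corresponding eigenvalue of $Q-S$ is therefore

$$\frac{\zeta-1}{\ln m}\int_0^\rho\frac{dr}{|1-r\zeta|^2}.$$

It vanishes for $\zeta=1$. For $\omega\in(0,\pi)$ and $u=(\pi-\omega)/2$ we have

$$|\zeta-1|\int_0^1\frac{dr}{1-2r\cos\omega+r^2}=2\sin\frac\omega2\cdot\frac{\pi-\omega}{2\sin\omega}=\frac{u}{\sin u}\le\frac\pi2 .$$

The case $\omega=\pi$ follows by continuity, and negative $\omega$ by symmetry. Thus $Q-S$ has Euclidean operator norm at most $\pi/(2\ln m)$. It also annihilates constant sequences, so the center of the ball containing $K$ can be subtracted from every $y^k$. Applying the norm bound to each coordinate and using the Schwarz inequality gives

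$$\frac1N\sum_{k=1}^N\|(Qy)^k-z^k\|\le\frac{\pi R}{2\ln m}. \tag{6}$$

Both $x^k$ and $(Qy)^k$ are convex combinations of points of $K$. Let $\mu_k$ be the sum, over $j<k$, of the smaller of the two weights that they give to the term $y^{k-j}$. Then

$$\|x^k-(Qy)^k\|\le2R\,(1-\mu_k). \tag{7}$$

In case (4), $1-\mu_k\le\sum_{j\ge k}q_j$. Hence

$$\sum_{k=1}^N(1-\mu_k)\le\sum_{j\geq1} jq_j\le \frac{m}{\ln m},$$

and the claim follows from (6) and (7).

In case (3), use $H_{k-1}\le1+\ln N$ and $\rho^j\ge1-j/N$. Both weights of $y^{k-j}$ are then at least $(1-j/N)/(j(1+\ln N))$. Since $H_{k-1}\ge\ln k$, this yields

$$\mu_k\ge\frac{\ln k-1}{1+\ln N},\qquad\text{that is}\qquad 1-\mu_k\le\frac{2+\ln(N/k)}{1+\ln N}.$$

As $\sum_{k\le N}\ln(N/k)\le N$, the mean of the right-hand side of (7) is at most $6R/\ln N$. The claim follows because $6+\pi/2<8$. □

The points $z^k$ do not depend on $f$. Hence one sequence of averages works for all bifunctions at once.

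COROLLARY 1. *Let $\{y^k\}\subset K$ be any sequence and let $f$ have a monotone minorant.*

*a) If $f$ is $G$-Lipschitz on $K$ and $N\ge2$, the averages (3) and (4) satisfy*

$$\frac1N\sum_{k=1}^Nf(x^k,y^k)\ge-GR\,\delta_N .$$

*b) Without the Lipschitz assumption, the averages (3) satisfy*

$$\liminf_{N\to\infty}\ \frac1N\sum_{k=1}^Nf(x^k,y^k)\ge0 .$$

PROOF. For a), combine $f(x^k,y^k)\ge f(z^k,y^k)-G\|x^k-z^k\|$ with Lemma 1 and Theorem 1. For b), let $\varepsilon>0$. Uniform continuity provides $G_\varepsilon$ such that $|f(x,y)-f(x',y)|\le\varepsilon+G_\varepsilon\|x-x'\|$ for all $x,x',y\in K$. The same argument bounds the mean from below by $-\varepsilon-G_\varepsilon R\,\delta_N$. □

## 3. Averaging algorithm

From now on $C(x)$ is nonempty, compact and convex for each $x\in K$, and some $\theta\in(0,1]$ satisfies

$$x+\theta(y-x)\in K\qquad\forall\,x\in K,\ y\in C(x). \tag{8}$$

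The term $h$ is continuous and nonnegative, with $h(x,x)=0$ and $h(x,y)=o(\|y-x\|)$ as $y\to x$. Both $h=0$ and $h(x,y)=\alpha\|y-x\|^2/2$ are allowed.

Clearly $\varphi\ge0$ on $X\cap K$, and $\varphi$ vanishes at the solutions in $K$. Conversely, let $x\in X\cap K$ satisfy $\varphi(x)=0$. For $y\in C(x)$ and $s\downarrow 0$, convexity gives

$$0\le (f+h)(x,\,x+s(y-x))\le s\,f(x,y)+o(s),$$

so $x$ solves (QEP). Let $X^*$ denote the set of the solutions in $K$.

**Algorithm**

(0) Choose $x^1\in K$ and set $k=1$.

(1) Compute any minimizer $y(x^k)$ in (1).

(2) Set $y^k=x^k+\theta\,(y(x^k)-x^k)$.

(3) Set $x^{k+1}=H_k^{-1}\sum_{j=1}^k y^{k+1-j}/j$, $k=k+1$ and go to Step 1.

The *discounted version* uses formula (4) in Step 3. In both versions the iterates stay in $K$ by (8), and the set $K$ itself is not used after Step 0. Since $h\ge0$ and $f(x^k,\cdot)$ is convex,

$$f(x^k,y^k)\le\theta f(x^k,y(x^k))\le-\theta\,\varphi(x^k). \tag{9}$$

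### 3.1. Feasible iterates

The geometric setting of [4, Theorem 6], with $X$ compact, is the case $K=X$ and $\theta=1$ of the next result.

THEOREM 2. *Suppose $K\subseteq X$, (8) holds and $f$ has a monotone minorant. Then Algorithm generates feasible points with*

$$\lim_{N\to\infty}\frac1N\sum_{k=1}^N\varphi(x^k)=0 .$$

*If $f$ is also $G$-Lipschitz on $K$, then Algorithm and its discounted version satisfy, for every $N\ge2$ and with $\delta_N$ as in (5),*

$$0\le\min_{k\le N}\varphi(x^k)\le\frac1N\sum_{k=1}^N\varphi(x^k)\le\frac{GR\,\delta_N}{\theta}.$$

PROOF. Corollary 1 holds for every sequence, and in particular for the one generated in Step 2. Combine it with (9) and with $\varphi\ge0$ on $K$. □

Some memory of this kind is needed. Without a condition on the constraints, no step size rule rescues the usual iteration.

EXAMPLE 1. Let $K$ be the unit disc of $\mathbb C=\mathbb R^2$ and $f(x,y)=\langle(1+i)x,\,y-x\rangle$. This bifunction is strongly monotone and strictly ∇-monotone. For $x\in K$, let $C(x)$ be the segment from $x$ to

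$$c(x)=\frac{2e^{-i\pi/4}\,x}{\max\{1,2|x|\}}.$$

Every point of $K$ is feasible and $C(x)\subseteq K$. Since $f(x,c(x))=-|x|^2$, the origin is the only solution. For $x\ne0$, the component of $c(x)$ along $x/|x|$ is $\min\{2|x|,1\}/\sqrt2$. Hence every $y\in C(x)$ satisfies $|y|\ge\min\{|x|,1/\sqrt2\}$.

Consequently, every iteration $x^{k+1}=x^k+t_k(y(x^k)-x^k)$ with $t_k\in[0,1]$ and $x^1\ne0$ stays away from the solution, whatever $h$ is. This includes line search methods and classical fictitious play. Theorem 2 applies with $\theta=1$.

Consider now a game with $\ell$ players and a nonempty compact convex shared constraint set $K$. Player $i$ minimizes a continuously differentiable cost $\psi_i:\mathbb R^n\to\mathbb R$, convex in $x_i$, over $C_i(x_{-i})=\{y_i:(y_i,x_{-i})\in K\}$. The regret of player $i$ at $x\in K$ is

$$\mathrm{reg}_i(x)=\psi_i(x)-\min\{\psi_i(y_i,x_{-i}):y_i\in C_i(x_{-i})\}.$$

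COROLLARY 2. *Suppose that $(a_1\nabla_{x_1}\psi_1,\dots,a_\ell\nabla_{x_\ell}\psi_\ell)$ is monotone on $K$ for some weights $a_i>0$. Let $G$ be a Lipschitz constant on $K$ of*

$$f(x,y)=\sum_{i=1}^\ell a_i\,[\psi_i(y_i,x_{-i})-\psi_i(x)].$$

*Let the players run Algorithm with their unregularized best responses and $\theta=1/\ell$, or $\theta=1$ if $K$ is a product of individual strategy sets. Then all the iterates are feasible and, for $N\ge2$,*

$$\frac1N\sum_{k=1}^N\sum_{i=1}^\ell a_i\,\mathrm{reg}_i(x^k)\le\frac{8\,GR}{\theta\ln N}.$$

PROOF. Take $C(x)=\prod_iC_i(x_{-i})$ and $h=0$, so that $X=K$ and $\varphi=\sum_ia_i\,\mathrm{reg}_i$. If $y\in C(x)$, then $x+(y-x)/\ell$ is the mean of the points $(y_i,x_{-i})\in K$. Hence (8) holds, and it holds with $\theta=1$ in the product case. Apply Proposition 1 b) and Theorem 2. □

The assumption is the weak form of Rosen's diagonal concavity [24]. Each player only averages its own damped best responses. The iterates depend neither on the weights $a_i$ nor on increasing transformations of the costs, so nobody needs to know in which scale the game is monotone.

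### 3.2. Infeasible iterates

Corollary 1 can be applied to several bifunctions along the same sequence. This allows one of them to enforce feasibility.

We call $C$ *dissipative* on $K$ if some continuous monotone operator $V:K\to\mathbb R^n$ satisfies

$$\langle V(x),y-x\rangle\le0\qquad\forall\,x\in K,\ y\in C(x), \tag{10}$$

with strict inequality whenever $x\notin X$. The algorithm does not need to know $V$. Continuity of $C$ means that it has a closed graph and is lower semicontinuous.

THEOREM 3. *Suppose (8) holds, $C$ is continuous and dissipative on $K$, and $f$ has a monotone minorant. Then $X^*\neq\emptyset$ and, for every $\varepsilon>0$, the iterates of Algorithm satisfy*

$$\lim_{N\to\infty}\frac1N\,\#\{k\le N:\ \mathrm{dist}(x^k,X^*)\ge\varepsilon\}=0 .$$

PROOF. By (8), the graph of $C$ over $K$ is bounded, hence compact. By Berge's theorem, $\varphi$ is continuous on $K$. Let $\nu_N$ be the empirical measure of the pairs $(x^k,y(x^k))$, $k\le N$. Let $\nu$ be any weak limit of a subsequence. It is a probability measure on the graph of $C$.

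Apply Corollary 1 b) to the monotone bifunction $\langle V(x),y-x\rangle$. Since $y^k-x^k=\theta(y(x^k)-x^k)$, it gives

$$\int\langle V(x),y-x\rangle\,d\nu\ge0 .$$

By dissipativity, $x\in X$ for $\nu$-almost every $(x,y)$.

Next, apply Corollary 1 b) to $f$. Together with (9), it gives $\int\varphi(x)\,d\nu\le0$. As $\varphi\ge0$ on $X\cap K$, we get $x\in X^*$ for $\nu$-almost every $(x,y)$. In particular, $X^*$ is nonempty.

Thus every weak limit gives zero mass to the closed set $\{(x,y):\mathrm{dist}(x,X^*)\ge\varepsilon\}$. By compactness and the portmanteau theorem, the mass of this set under $\nu_N$ tends to zero. □

If $K\subseteq X$, then $V=0$ works. The next two classes go beyond this case.

PROPOSITION 2. *Let $c,c_1,\dots,c_p$ be convex and continuously differentiable. Each of the following maps is continuous and dissipative on $K$ and satisfies (8) with $\theta=1$:*

*a) $C(x)=\{y\in K: c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,p\}$, provided that some $\hat y\in K$ has $c_i(\hat y)<0$ for all $i$;*

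*b) $C(x)=\{y\in K: c(y)\le c(x)-b(x)\}$, where $b$ is continuous and $0\le b\le c-\min_Kc$ on $K$.*

PROOF. Both maps have closed graphs and values in $K$.

a) By convexity, $\hat y$ satisfies all the linearized constraints strictly at every $x$. Hence, for $y\in C(x)$ and $s\in(0,1]$, the point $(1-s)y+s\hat y$ belongs to $C(x')$ for all $x'$ near $x$. This proves lower semicontinuity. Let $V$ be the gradient of the convex function $\frac12\sum_i\max\{c_i,0\}^2$. Then every $y\in C(x)$ satisfies

$$\langle V(x),y-x\rangle\le-\sum_i\max\{c_i(x),0\}^2,$$

and the right-hand side is negative on $K\setminus X$.

b) If $c(x)-b(x)>\min_Kc$, lower semicontinuity at $x$ follows as in a), with a minimizer of $c$ in place of $\hat y$. Otherwise, $C(x)$ is the set of the minimizers of $c$, which is contained in every $C(x')$. With $V=\nabla c$, every $y\in C(x)$ satisfies

$$\langle V(x),y-x\rangle\le c(y)-c(x)\le-b(x).$$

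The right-hand side is negative on $K\setminus X$, since $X\cap K=\{x\in K:b(x)=0\}$. □

In case a), the feasible region $\{x\in K: c_i(x)\le0\ \forall i\}$ is contained in every $C(x)$. So each solution of (QEP) solves the equilibrium problem with the original nonlinear constraints. Unlike in [3], no penalty parameter is involved. In case b), the feasible region can be any closed subset of $K$ that contains the minimizers of $c$. In particular, it need not be convex.

## 4. Lower bounds

The rate of Theorem 2 is slow, but this section shows that it belongs to the problem rather than to the method. Unless stated otherwise, $h=0$.

An *instance with parameters $G,R$* consists of $f$, $C$ and a point $x^1\in X$, in any dimension, such that:

- $X$ is compact, convex and contained in a ball of radius $R$;
- $C(x)$ is a nonempty compact convex subset of $X$ for every $x\in\mathbb R^n$;
- $f$ is monotone and $G$-Lipschitz on $X$.

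An algorithm is given $f$, $x^1$, $G$ and $R$. It evaluates the set $C(x)$ at $N$ adaptively chosen points of $\mathbb R^n$ and returns a point $\bar x$. This information covers projections onto $C(x)$ and the solution of any inner problem over it. The error is $\varphi(\bar x)$ if $\bar x\in X$, and $+\infty$ otherwise. Let $E(N)$ be the infimum, over deterministic algorithms, of the worst-case error.

Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and write $(x,y)=\sum_jx_j\bar y_j$ for the Hermitian product. The hard instances all use the skew-symmetric bilinear bifunction

$$f(x,y)=\mathrm{Re}\,(ix,\,y-x)=-\mathrm{Im}\,(x,y). \tag{11}$$

They are built on a long list of unit vectors, each of which improves on all the previous ones.

LEMMA 3. *Let $T\ge2$ and $\eta=\pi/(2(\ln T+3))$. There exists a lower triangular complex matrix $(c_{ts})$ with positive diagonal such that, for any orthonormal $u_1,\dots,u_T\in\mathbb C^d$, the vectors $p_t=\sum_{s\le t}c_{ts}u_s$ have norm one and satisfy*

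$$f(p_s,p_t)=-\eta\,\mathrm{sgn}(t-s).$$

PROOF. Let $A_{st}=\mathrm{sgn}(t-s)$. For $\zeta=e^{i\pi(2j-1)/T}$, $j=1,\dots,T$, we have $\zeta^T=-1$. Summing geometric series gives

$$\sum_{t>s}\zeta^t-\sum_{t<s}\zeta^t=\frac{1+\zeta}{1-\zeta}\,\zeta^s .$$

So the vectors $(\zeta^t/\sqrt T)_{t}$ form an orthonormal eigenbasis of $A$, with eigenvalues $i\cot\frac{(2j-1)\pi}{2T}$.

The real symmetric matrix $B=(A^TA)^{1/2}$ has the same eigenvectors, and its eigenvalues are the absolute values of these. Therefore, $B+iA$ is positive semidefinite. Every diagonal entry of $B$ equals

$$\frac1T\sum_{j=1}^T\Big|\cot\frac{(2j-1)\pi}{2T}\Big|\le\frac4\pi\sum_{j\le T/2}\frac1{2j-1}\le\frac2\pi(\ln T+2)<\frac1\eta .$$

Hence, for a suitable $\sigma>0$, the Hermitian matrix $\eta(B+\sigma I+iA)$ is positive definite with unit diagonal. Let $(c_{ts})$ be its Cholesky factor. This matrix is then the Gram matrix of the vectors $p_t$, so $\mathrm{Im}\,(p_s,p_t)=\eta A_{st}$. □

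THEOREM 4. *Let $N\ge1$. For every deterministic algorithm that makes $N$ evaluations of $C$, there exists an instance with parameters $G,R$ in dimension $4N+6$ on which the error is at least*

$$\frac{\pi\,GR}{2\,(\ln(N+2)+4)} .$$

*The bifunction of this instance is a fixed multiple of (11), and $C$ is a Lipschitz continuous map whose values are segments.*

PROOF. By scaling, suppose $G=R=1$. Set $T=N+2$, $d=2N+3$ and $\delta=1/(2(\ln T+4))$. We first associate an instance with any orthonormal $u_1,\dots,u_T\in\mathbb C^d$, and then choose these vectors against the algorithm, as in [20].

Let $p_1,\dots,p_T$ be given by Lemma 3. They are linearly independent over $\mathbb C$, and $p_1=u_1$. Given $x\in\mathbb C^d$, expand its orthogonal projection onto their complex span in this basis. Let $\xi_t(x)$ be the positive part of the real part of the coefficient of $p_t$. Put

$$\lambda_t(x)=\frac{\xi_t(x)}{\max\{1,\sum_{s\ge2}\xi_s(x)\}}\quad(t\ge2),\qquad\lambda_1(x)=1-\sum_{t\ge2}\lambda_t(x).$$

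Then $\lambda(x)$ is a probability vector. On the simplex $\Sigma=\mathrm{conv}\{p_1,\dots,p_T\}$ it gives the barycentric coordinates. Next, put

$$\Lambda_t(x)=\sum_{s\ge t}\lambda_s(x),\qquad \mu_t(x)=\min\{1,\Lambda_t(x)/\delta\}-\min\{1,\Lambda_{t+1}(x)/\delta\},$$

with $\Lambda_{T+1}=0$. Then $\mu(x)$ is also a probability vector, and

$$\mu_t(x)>0\quad\Longrightarrow\quad\lambda_t(x)>0\ \text{ and }\ \Lambda_{t+1}(x)<\delta. \tag{12}$$

Define $C(x)$ as the segment with endpoints

$$a(x)=\sum_{t=1}^T\lambda_t(x)\,p_t,\qquad b(x)=\sum_{t=1}^T\mu_t(x)\,p_{\min\{t+1,T\}} .$$

Both endpoints are Lipschitz functions with values in $\Sigma$, and $a(x)=x$ on $\Sigma$. Hence $X=\Sigma$ and $C(x)\subseteq X$ for every $x$. The bifunction (11) is monotone and $1$-Lipschitz on the unit ball. With $x^1=p_1$, this is an instance with parameters $1,1$.

Suppose $x$ is orthogonal to $u_{k+1},\dots,u_T$ for some $1\le k<T$. By triangularity, $\lambda_t(x)=0$ for $t>k$, and $\lambda(x)$ is determined by $x$ and $u_1,\dots,u_k$. Together with (12), this has two consequences.

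*i)* The set $C(x)$ is determined by $x$ and $u_1,\dots,u_{k+1}$.

*ii)* If also $x\in X$, then every $t$ with $\mu_t(x)>0$ satisfies $t<T$ and

$$f(x,p_{t+1})=-\eta\sum_{s\le t}\lambda_s(x)+\eta\sum_{s>t+1}\lambda_s(x)\le-\eta\,(1-2\delta).$$

Therefore,

$$\varphi(x)\ge-f(x,b(x))\ge\eta\,(1-2\delta)=\frac{\pi}{2(\ln T+4)} .$$

Now fix any unit vector $u_1$ and run the algorithm from $x^1=u_1$. When it makes its $k$-th query, choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to the first $k$ queries. Answer with the set given by *i)*. When it returns $\bar x$, choose $u_T$ orthogonal to $u_1,\dots,u_{N+1}$, to all the queries and to $\bar x$. These choices are possible because $d=2N+3$.

The $k$-th query is orthogonal to $u_{k+1},\dots,u_T$. So, by *i)*, all the answers are those of the resulting instance. Finally, $\bar x$ is orthogonal to $u_T$. Hence either $\bar x\notin X$, or *ii)* applies with $k=T-1$. □

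The two bounds agree, including the constant.

THEOREM 5. *For $N\ge3$, the minimax error of deterministic algorithms over the instances with parameters $G,R$ satisfies*

$$\frac{\pi\,GR}{2\,(\ln(N+2)+4)}\ \le\ E(N)\ \le\ \frac{(\pi/2+2/\ln N)\,GR}{\ln N-\ln\ln N}.$$

*In particular, $E(N)\ln N\to\pi GR/2$ as $N\to\infty$.*

PROOF. The lower bound is Theorem 4. For the upper bound, run $N$ iterations of the discounted version of Algorithm with $K=X$, $\theta=1$ and $m=N/\ln N$. Each iteration evaluates $C$ once and also provides $\varphi(x^k)$. Return the iterate with the smallest gap and apply Theorem 2. □

REMARK 1. Neither regularization nor strict ∇-monotonicity of $f$ removes the exponential cost. Let $G=R=1$, and let $\varepsilon$ be the bound of Theorem 4, so that $f(\bar x,b(\bar x))\le-\varepsilon$ whenever $\bar x\in X$.

For $h(x,y)=\alpha\|y-x\|^2/2$, take the point $\bar x+s(b(\bar x)-\bar x)$ with $s=\min\{1,\varepsilon/(4\alpha)\}$. It shows that the regularized gap at $\bar x$ is at least $\min\{\varepsilon/2,\ \varepsilon^2/(8\alpha)\}$.

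Alternatively, add $2\varepsilon\langle x,y-x\rangle$ to (11). The bifunction becomes strongly monotone and strictly ∇-monotone. Since $\langle x,y-x\rangle\le1/4$ on the unit ball, the same construction leaves an unregularized gap of at least $\varepsilon/2$.

Thus, in this oracle model, a dimension-free polynomial bound requires some further assumption on the constraining map, beyond the convexity and invariance of $X$.

## 5. Conclusions

On compact convex invariant regions, best responses alone solve monotone quasi-equilibrium problems, provided that they are averaged with hyperbolic weights. The ∇-monotonicity conditions of [4] are therefore not needed for convergence. Without a condition on the constraints, however, the dimension-free cost is exponential in the inverse accuracy, and Theorem 5 determines the exponent.

The results have some limits. Convergence is proved for the mean gap and, under the assumptions of Theorem 3, for all but a vanishing fraction of the iterates. We do not prove that the whole sequence converges. Compactness is used throughout, and when $X$ is explicitly available, methods that exploit it are much faster.

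The lower bound concerns deterministic algorithms that evaluate the sets $C(x)$, rather than derivatives of functions describing them. The dimension of the hard instances grows with $N$, and no uniform bound is imposed on the Lipschitz constants of their constraining maps. It would be interesting to know whether the same rate holds for randomized algorithms and for uniformly Lipschitz maps, and what the optimal rate is in a fixed dimension.
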